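\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round,comma]{natbib}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\mL}{\mathcal L}
\newcommand{\mS}{\mathcal S}
\newcommand{\mP}{\mathcal P}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{exmp}{Example}[section]

\title{\bf A Short Proof of Asymptotically Perfect Discrimination for Sensible Functional Linear Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Chen and Jiang (2016), which states that sensible functional linear discriminant analysis classifies a noisy, discretely recorded curve perfectly in the limit. The estimated eigenfunctions of the within-class covariance are never expanded, nor shown to be consistent. A one-line inequality applied to the true eigenfunctions takes the place of that analysis. The argument also improves the almost sure rate: the factor $L^{2a_1+3}$, where $L$ is the number of retained components and $a_1$ the eigenvalue gap exponent, becomes $L^{2a_1}$. The measurement errors of the new curve need only a finite variance.
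\end{abstract}

\section{Introduction}

Linear discriminant analysis (LDA) looks for projections along which the classes are far apart and the members of each class are close together. For functional data there may be projections with no within-class variation at all. Sensible functional LDA (sFLDA, \citealp{CJ}) searches for these projections first. Its main theoretical guarantee, Theorem 4.4 of that paper, is that their estimates lead to asymptotically perfect classification at an explicit rate. Our purpose is to prove this guarantee by elementary means.

Some notation is needed to describe the difficulty. A curve $X_k$ from class $k\in\{1,\ldots,c\}$ is defined on a compact interval, taken to be $[0,1]$. It has mean $\mu_k$ and covariance $\Gamma_W(s,t)=\sum_{j\ge1}\lambda_j\phi_j(s)\phi_j(t)$, where $\lambda_1>\lambda_2>\cdots>0$. The orthonormal system $\{\phi_j\}$ need not be complete, and the projections of interest lie in its orthogonal complement. To reach that complement, sFLDA removes $L$ estimated principal components from each estimated mean. The resulting error must be controlled while $L$ grows and the eigenvalue gaps shrink.

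Perfect classification has been studied from several angles. \citet{DH} established it for binary linear classifiers, \citet{BCT} explained it through the mutual singularity of Gaussian measures, and \citet{KS} treated regularized classifiers trained on fragments of curves. A growing number of components is commonly handled one eigenfunction at a time, with bounds or expansions such as those of \citet{HH}. If the $j$th gap is of order $j^{-(a_1+1)}$, adding the squared errors costs $\sum_{j\le L}j^{2a_1+2}\asymp L^{2a_1+3}$. \citet{CJ} refer to this theory and obtain exactly this factor. Their proofs are in a supplement that was not available to us, so our comparison rests on their main text. We know of no other proof of their theorem.

We do not ask whether an estimated eigenfunction is close to its target. We ask only whether the estimated principal subspace nearly contains $\phi_j$ for $j\le L/2$, and is nearly orthogonal to the null space of $\Gamma_W$. One inequality answers both questions, and in both the relevant gap is of order at least $L^{-a_1}$. No expansion or remainder estimate is involved, and the error bound needs no growth restriction on $L$.

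The tools are known. The inequality is the single-vector case of the $\sin\theta$ theorem of \citet{DK}, and the advantage of treating principal subspaces as a whole is familiar from \citet{ZB} and \citet{RW}. The exponential bound for the measurement errors is due to \citet{BT}. Random observation times are handled by truncation and second moments along a geometric subsequence, as in \citet{Et}; related strong laws under higher moments are in \citet{Pe}. We prove what we need of each of these. As in \citet{CJ}, the convergence rates of the local linear smoothers come from \citet{LH}.

Sections 2 and 3 recall the method and its estimators. Section 4 states the results and Section 5 concludes. The assumptions are listed in Appendix A, the proofs are in Appendix B, and two side matters are settled in Appendix C.

\section{Method}

Write $\langle f,g\rangle=\int_0^1 f(t)g(t)\,dt$. A kernel is identified with its integral operator, and $\|\cdot\|$ denotes the $\mL_2$ or Euclidean norm. The $\mL_2$ norm of a kernel dominates its operator norm. The following example contains the idea of the proof.

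\begin{exmp}
Suppose $\mu_k$ is orthogonal to every $\phi_j$, so that $\Gamma_W\mu_k=0$. Let $\hat P$ project onto the first $L$ eigenfunctions of a symmetric estimate $\hat\Gamma_W$, whose $L$th eigenvalue is $\hat\lambda_L>0$. The part of $\mu_k$ removed by mistake is $\hat P\mu_k$, and
\[
\hat\lambda_L\|\hat P\mu_k\|\le\|\hat\Gamma_W\mu_k\|=\|(\hat\Gamma_W-\Gamma_W)\mu_k\|.
\]
The accuracy of the individual eigenfunctions plays no role.
\end{exmp}

\subsection{sFLDA}

Let $\mS_B$ be the span of the $\mu_k$'s and $\mS_W$ the closed span of the $\phi_j$'s. Split each mean as
\[
\mu_k=r_k+r_k^*,\qquad r_k^*=\sum_{j\ge1}\langle\mu_k,\phi_j\rangle\phi_j,\qquad \Gamma_Wr_k=0 .
\]
The $r_k$'s span a space $\mP_W^\perp(\mS_B)$ of dimension $c'$, and the $r_k^*$'s span a space of dimension $c''$. With class probabilities $\pi_k>0$, put
\[
\Gamma_{B\backslash W}(s,t)=\sum_{k=1}^c\pi_kr_k(s)r_k(t).
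\]
The first $c'$ sFLDA projections $\beta_1,\ldots,\beta_{c'}$ are orthonormal eigenfunctions of this kernel, with eigenvalues $\eta_1\ge\cdots\ge\eta_{c'}>0$. They form a basis of $\mP_W^\perp(\mS_B)$. A new curve is assigned to the class with the nearest projected mean.

\subsection{A Special Case}

\citet{CJ} state their classification theorem for $c''=0$, that is, $\mS_B\perp\mS_W$. Then $r_k=\mu_k$, so the $\beta_j$'s are linear combinations of the means and are bounded. We also allow $c''>0$ where this takes little extra work.

\section{Estimation}

The training sample has $n$ subjects, of which $n_k$ are in class $k$. Subject $i$ of class $k$ provides $y_{k,ij}=X_{k,i}(t_{k,ij})+\epsilon_{k,ij}$ for $j=1,\ldots,m_{k,i}$. The estimate $\hat\mu_k(t)$ is the intercept in the least squares regression of $y_{k,ij}$ on $t_{k,ij}-t$ within class $k$, with weights $m_{k,i}^{-1}K\{(t_{k,ij}-t)/h_k\}$. The estimate $\hat\Gamma_W(s,t)$ is the intercept in the regression, over all classes, of the products
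\[
\{y_{k,ij}-\hat\mu_k(t_{k,ij})\}\{y_{k,ij'}-\hat\mu_k(t_{k,ij'})\},\qquad j\ne j',
\]
on $u=(t_{k,ij}-s)/h_W$ and $v=(t_{k,ij'}-t)/h_W$, with weights $K(u)K(v)/\{m_{k,i}(m_{k,i}-1)h_W^2\}$. This kernel is symmetric. Its largest eigenvalues are denoted by $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$, with orthonormal eigenfunctions $\hat\phi_j$.

Let $\hat P$ be the orthogonal projection onto the span of $\hat\phi_1,\ldots,\hat\phi_L$, where $L=L_n\ge1$, and set
\[
\hat r_k=(I-\hat P)\hat\mu_k,\qquad
\hat\Gamma_{B\backslash W}(s,t)=\sum_{k=1}^c\frac{n_k}{n}\hat r_k(s)\hat r_k(t).
\]
The estimates $\hat\beta_1,\ldots,\hat\beta_{c'}$ are the leading orthonormal eigenfunctions of $\hat\Gamma_{B\backslash W}$. As in the original theorem, $c'$ is taken as given.

\section{Asymptotics}

We begin with the smoothing rates. The bandwidths $h_k$ have a common order $h$. Let $\gamma_{k,p}=(n_k^{-1}\sum_im_{k,i}^{-p})^{-1}$, and define
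\begin{align*}
\delta_{n,1}^2&=\max_k\{1+(h_k\gamma_{k,1})^{-1}\}\log n_k/n_k,\\
\delta_{n,2}^2&=\max_k\{1+(h_W\gamma_{k,1})^{-1}+(h_W^2\gamma_{k,2})^{-1}\}\log n_k/n_k,\\
\rho_n^2&=h^4+\delta_{n,1}^2+h_W^4+\delta_{n,2}^2 .
\end{align*}
Under Assumptions A.1--A.6, $\rho_n\to0$, and the results of \citet{LH} give
\begin{equation}\label{eq:LH}
\sup_t|\hat\mu_k(t)-\mu_k(t)|=O(\rho_n),\qquad
\sup_{s,t}|\hat\Gamma_W(s,t)-\Gamma_W(s,t)|=O(\rho_n)\quad\text{a.s.}
\end{equation}
(their Theorems 3.1 and 3.3; see Appendix C.1 for the pooled form). \citet{CJ} start from the same two bounds. Their rate and ours are, respectively,
\[
\Delta_n=L^{2a_1+3}\rho_n^2+L^{-(2\alpha-1)}\qquad\text{and}\qquad
\Delta_n^*=L^{2a_1}\rho_n^2+L^{-(2\alpha-1)}\le\Delta_n,
\]
where $\alpha$ and $a_1$ are the exponents in A.7 and A.8.

\subsection{Asymptotic Properties of $\hat\beta_1,\ldots,\hat\beta_{c'}$}

The inequality behind Example 2.1 is the following.

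\begin{lem}\label{lem:key}
Let $A$ and $B$ be compact self-adjoint operators, and let $Af=\lambda f$. Let $Q$ be the orthogonal projection onto the closed span of some eigenfunctions of $B$ whose eigenvalues are at distance at least $d>0$ from $\lambda$. Then $\|Qf\|\le\|(B-A)f\|/d$.
\end{lem}

It leads to a sharper form of Theorem 4.1 of \citet{CJ}.

\begin{thm}\label{thm:r}
Under Assumptions A.1--A.8,
\[
\max_k\|\hat r_k-r_k\|^2=O(\Delta_n^*)\quad\text{and}\quad
\|\hat\Gamma_{B\backslash W}-\Gamma_{B\backslash W}\|^2=O(\Delta_n^*)\quad\text{a.s.}
\]
\end{thm}

The $\beta_j$'s are determined only up to sign, and up to rotation within an eigenspace if some $\eta_j$'s coincide. They must therefore be aligned with their estimates. A second use of Lemma \ref{lem:key} does this.

\begin{cor}\label{cor:b}
Under Assumptions A.1--A.8, the eigenfunctions $\beta_1,\ldots,\beta_{c'}$ can be chosen for each $n$ so that $\max_{j\le c'}\|\hat\beta_j-\beta_j\|^2=O(\Delta_n^*)$ a.s. If the $\eta_j$'s are distinct, only their signs are chosen.
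\end{cor}

This choice is understood from now on. We do not need convergence in the supremum norm, which can in fact fail when $c''>0$ (Appendix C.2).

\subsection{Asymptotically Perfect Discrimination}

A new curve from the unknown class $\kappa$ is recorded as $Y(t_i)=X_\kappa(t_i)+\epsilon_i$, $i=1,\ldots,m$. Here $\epsilon_1,\epsilon_2,\ldots$ are i.i.d.\ with mean zero and variance $\sigma^2<\infty$, and the curve, the times and the errors are independent. We cover both kinds of design that appear in \citet{CJ}. In a \emph{random design}, $t_1,t_2,\ldots$ are i.i.d.\ with the density in A.1. In a \emph{grid design}, the times are distinct and nonrandom for each $m$, and they cut $[0,1]$ into pieces of length $O(1/m)$.

The projected means and the projected curve are
\[
\bm\nu_k=(\langle\beta_1,\mu_k\rangle,\ldots,\langle\beta_{c'},\mu_k\rangle)^T,\qquad
\hat{\bm\nu}=(\langle\hat\beta_1,Y\rangle,\ldots,\langle\hat\beta_{c'},Y\rangle)^T .
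\]
The integrals in $\hat{\bm\nu}$ involve $Y$ between the observation times, which the original statement leaves implicit. We interpolate. Let $J_i$ be the closed interval between the two neighbours of $t_i$, with $0$ or $1$ replacing a missing neighbour, and let $\ell_i$ be its length. Put $Y=\sum_iY(t_i)b_i$, where the functions $b_i$ depend only on the times and satisfy
\[
b_i\ge0,\qquad \sum_{i=1}^m b_i=1,\qquad b_i=0\text{ outside }J_i .
\]
Step, nearest-neighbour and linear interpolation all have this form. The design enters only through the next lemma.

\begin{lem}\label{lem:design}
Let $V_i=V(t_i,\epsilon_i)\ge0$ have finite mean, where in a grid design the function $V$ depends on $\epsilon_i$ only. Then $\sum_{i\le m}\ell_i^2V_i=O(1/m)$ and $\sum_{i\le m}\ell_iV_i=O(1)$ a.s.
\end{lem}

\begin{thm}\label{thm:main}
Let Assumptions A.1--A.8 hold. Suppose that $c''=0$ and the design is of either kind, or that $c''$ is arbitrary and the design is random. With probability one there is a finite $C_0$ such that, for all large $n$ and $m$,
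\begin{equation}\label{eq:main}
\|\hat{\bm\nu}-\bm\nu_\kappa\|^2\le C_0\Big(\Delta_n^*+\frac{\log m}{m}\Big).
\end{equation}
If in addition $\min_{k\ne\kappa}\|\bm\nu_\kappa-\bm\nu_k\|^2>C(\Delta_n^*+\log m/m)$, then almost surely
\begin{equation}\label{eq:kappa}
\kappa=\argmin_{1\le k\le c}\|\hat{\bm\nu}-\bm\nu_k\|\quad\text{for all large $n$ and $m$}.
\end{equation}
Any $C>0$ suffices when $\Delta_n^*\to0$, and $C=4C_0$ suffices in every case.
\end{thm}

Since $\Delta_n^*\le\Delta_n$, this contains Theorem 4.4 of \citet{CJ}. No relation between $n$ and $m$ is required.

\section{Conclusions}

We have derived the perfect discrimination property of sFLDA from Lemma \ref{lem:key}, without any theory for the individual $\hat\phi_j$'s. The fourth-moment bound on the principal component scores and the growth restriction on $L$, found in (4.2) and (4.3) of \citet{CJ}, are not needed for \eqref{eq:main}.

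The central estimate \eqref{eq:det} is deterministic, so $L$ may depend on the data. It also shows that the term $L^{-(2\alpha-1)}$ is absent when $c''=0$. In that case $L$ need not diverge, which is relevant when it is selected by a fixed fraction of variation explained. The data-driven choice of $c'$ is outside both the original theorem and ours.

\appendix
\section{Assumptions}

In the training sample the labels are i.i.d.\ with probabilities $\pi_k$, and $m_{k,i}\ge2$. Given the labels, the curves, times and errors are independent, the curves of class $k$ are copies of $X_k$, and the errors are i.i.d.\ with mean zero.
\begin{itemize}
\item[A.1] The times are i.i.d.\ with a density $g$ that has a bounded derivative and satisfies $0<g_0\le g\le g_1<\infty$.
\item[A.2] $K$ is a symmetric probability density on $[-1,1]$ of bounded variation.
\item[A.3] Each $\mu_k$ has a bounded second derivative.
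\item[A.4] For some $\delta>2$, $E|\epsilon_{k,ij}|^\delta$ and $E\sup_t|X_k(t)|^\delta$ are finite, $h_k\to0$, and
\[(h_k^2+h_k/\gamma_{k,1})^{-1}(\log n_k/n_k)^{1-2/\delta}\to0.\]
\item[A.5] $\Gamma_W$ has bounded partial derivatives of second order.
\item[A.6] For some $\delta'>2$, $E|\epsilon_{k,ij}|^{2\delta'}$ and $E\sup_t|X_k(t)|^{2\delta'}$ are finite, $h_W\to0$, and
\[(h_W^4+h_W^3/\gamma_{k,1}+h_W^2/\gamma_{k,2})^{-1}(\log n/n)^{1-2/\delta'}\to0.\]
\item[A.7] $|\langle\mu_k,\phi_j\rangle|\le Dj^{-\alpha}$ for some $D>0$ and $\alpha>1$.
\item[A.8] $\lambda_j-\lambda_{j+1}\ge c_0j^{-(a_1+1)}$ for some $c_0>0$ and $a_1\ge1$.
\end{itemize}
A.1--A.7 are the assumptions of \citet{CJ}. The bandwidth condition in A.4 is written as in \citet{LH} and is implied by the version in \citet{CJ}. A.8 is the part of their condition (4.2) that defines the exponent $a_1$ in $\Delta_n$.

\section{Proofs}

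Two classical inequalities are used. The first is Weyl's inequality, a consequence of the min--max principle: the $j$th largest eigenvalues of two compact self-adjoint operators differ by at most the operator norm of their difference. The second, needed only when $c''>0$, is the maximal theorem of \citet{HL}: if $f\in\mL_2$, then $Mf(t)=\sup_{J\ni t}|J|^{-1}\int_J|f|$ is in $\mL_2$, the supremum being over subintervals of $[0,1]$.

\subsection{Proof of Lemma \ref{lem:key}}

Expanding $f$ in an eigenbasis of $B$ gives $d\|Qf\|\le\|(B-\lambda I)f\|=\|(B-A)f\|$. \qed

\subsection{Proof of Theorem \ref{thm:r}}

Let $e=\|\hat\Gamma_W-\Gamma_W\|$ and $d=c_02^{-a_1-2}L^{-a_1}$. Adding the gaps in A.8 gives
\[
\lambda_L\ge\lambda_L-\lambda_{2L}\ge2d,\qquad \lambda_j-\lambda_L\ge2d\quad(j\le L/2).
\]
We claim that
\begin{equation}\label{eq:two}
\|\hat Pr_k\|\le\frac ed\|r_k\|,\qquad \|(I-\hat P)\phi_j\|\le\frac ed\quad(j\le L/2).
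\end{equation}
This is trivial if $e>d$. Otherwise $|\hat\lambda_L-\lambda_L|\le d$ by Weyl's inequality. The eigenvalues of $\hat\Gamma_W$ on the range of $\hat P$ are then at least $d$, and those on the range of $I-\hat P$ are at most $\hat\lambda_L\le\lambda_j-d$. Lemma \ref{lem:key}, applied to $\Gamma_Wr_k=0$ and to $\Gamma_W\phi_j=\lambda_j\phi_j$, gives \eqref{eq:two}.

With $\theta_j=\langle\mu_k,\phi_j\rangle$, we have
\[
\hat r_k-r_k=(I-\hat P)(\hat\mu_k-\mu_k)-\hat Pr_k+(I-\hat P)\sum_{j\ge1}\theta_j\phi_j .
\]
Splitting the sum at $L/2$ and using \eqref{eq:two},
\begin{equation}\label{eq:det}
\|\hat r_k-r_k\|\le\|\hat\mu_k-\mu_k\|+\frac ed\Big(\|r_k\|+\sum_{j\le L/2}|\theta_j|\Big)+\Big(\sum_{j>L/2}\theta_j^2\Big)^{1/2}.
\end{equation}
By \eqref{eq:LH} and A.7, the right side is $O(L^{a_1}\rho_n+L^{1/2-\alpha})$ a.s. This is the first assertion.

The kernel $\hat r_k(s)\hat r_k(t)-r_k(s)r_k(t)$ has norm at most $(\|\hat\mu_k\|+\|\mu_k\|)\|\hat r_k-r_k\|$. Also, $n_k/n-\pi_k=O\{(\log n/n)^{1/2}\}=O(\rho_n)$ a.s., by Hoeffding's inequality and the Borel--Cantelli lemma. The second assertion follows. \qed

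\subsection{Proof of Corollary \ref{cor:b}}

Now let $e=\|\hat\Gamma_{B\backslash W}-\Gamma_{B\backslash W}\|$, and let $2d$ be the smallest distance between distinct numbers among $0,\eta_1,\ldots,\eta_{c'}$. It suffices to obtain $\|\hat\beta_j-\beta_j\|=O(e)$. Unit vectors are at most $2$ apart, so we may assume that $e$ is below a small constant, and in particular that $e\le d$.

By Weyl's inequality, the eigenvalue of $\hat\beta_j$ is at distance at least $d$ from every eigenvalue of $\Gamma_{B\backslash W}$ other than $\eta_j$. By Lemma \ref{lem:key}, $\hat\beta_j$ is within $e/d$ of its projection onto the eigenspace of $\eta_j$. These $c'$ projections have Gram matrix $I+O(e)$, so Gram--Schmidt orthonormalization moves each by $O(e)$. It keeps each in its eigenspace, because different eigenspaces are orthogonal. Take the resulting functions as the $\beta_j$'s. \qed

\subsection{Proof of Lemma \ref{lem:design}}

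The second bound follows from the first, the inequality $\ell_i\le m\ell_i^2+1/m$ and the strong law of large numbers. In a grid design the first bound is also the strong law.

In a random design, let $N$ be the power of two with $2N\le m<4N$. Let $G(t)$ be the distance from $t$ to the nearest of $t_2,t_4,\ldots,t_{2N},1$ on its right. For odd $i$, the part of $J_i$ to the right of $t_i$ has length at most $G(t_i)$. Left parts and even indices are treated symmetrically. Since $\max_{i\le4N}V_i=o(N)$ a.s., it is enough to show that
\[
S_N=\sum_{i<4N,\ i\text{ odd}}G(t_i)^2\,V_i'=O(1/N)\quad\text{a.s.},\qquad V_i'=\min(V_i,N).
\]
We have $P\{G(t)>x\}\le\exp(-g_0Nx)$, so $EG(t)^2\le2(g_0N)^{-2}$. If $\mathcal F$ is generated by the pairs $(t_i,\epsilon_i)$ with $i$ odd, the strong law gives $E(S_N|\mathcal F)=O(1/N)$ a.s.

For $s\le t$, consider the events $\{G(s)>x\}$ and $\{G(t)>y\}$. If $x\le t-s$, they require disjoint intervals to be empty, and their covariance is nonpositive because $(1-p-q)^N\le(1-p)^N(1-q)^N$. If $x>t-s$, their joint probability is at most $\exp\{-g_0N\max(x,y)\}\le\exp\{-g_0N(x+y+t-s)/3\}$. Integrating against $4xy\,dx\,dy$ gives, for a constant $C_1$,
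\[
\mathrm{cov}\{G(s)^2,G(t)^2\}\le C_1N^{-4}\exp(-g_0N|s-t|/3).
\]
Now use $2V_i'V_j'\le V_i'^2+V_j'^2$. For $j\ne i$, the factor $\exp(-g_0N|t_i-t_j|/3)$ has mean at most $6g_1/(g_0N)$ given $(t_i,\epsilon_i)$. Hence $E\,\mathrm{var}(S_N|\mathcal F)\le C_2N^{-3}E\{\min(V_1,N)^2\}$ for a constant $C_2$. Summing over powers of two,
\[
E\sum_NN^2\{S_N-E(S_N|\mathcal F)\}^2\le C_2\,E\sum_N\frac{\min(V_1,N)^2}{N}\le4C_2\,EV_1<\infty .
\]
Thus $S_N-E(S_N|\mathcal F)=o(1/N)$ a.s. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Write $X=X_\kappa$. We may assume that, for some a.s.\ finite $H$,
\begin{equation}\label{eq:holder}
\{X(s)-X(t)\}^2\le H|s-t|\quad\text{for all }s,t.
\end{equation}
Indeed, A.3, A.5 and the mean value theorem give $E\{X(s)-X(t)\}^2=O(|s-t|^2)$. The sums $2^p\sum_{i\le 2^p}\{X(i2^{-p})-X((i-1)2^{-p})\}^2$ therefore have bounded means. They increase with $p$, so their supremum $H$ is a.s.\ finite. The Cauchy--Schwarz inequality gives \eqref{eq:holder} at dyadic points, and the continuous extension is a version of $X$.

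For $\beta\in\mP_W^\perp(\mS_B)$, the variable $\langle\beta,X-\mu_\kappa\rangle$ has second moment $\langle\beta,\Gamma_W\beta\rangle=0$. So, with $\tilde X=\sum_iX(t_i)b_i$, the $j$th coordinate of $\hat{\bm\nu}-\bm\nu_\kappa$ equals
\begin{equation}\label{eq:three}
\langle\hat\beta_j-\beta_j,Y\rangle+\langle\beta_j,\tilde X-X\rangle+\sum_i\langle\beta_j,b_i\rangle\epsilon_i\quad\text{a.s.}
\end{equation}
Convexity of the square, \eqref{eq:holder} and Lemma \ref{lem:design} give, almost surely,
\[
\|Y\|^2\le2\sum_i\ell_i\Big\{\sup_tX(t)^2+\epsilon_i^2\Big\}=O(1),\qquad
\|\tilde X-X\|^2\le H\sum_i\ell_i^2=O(1/m).
\]
With Corollary \ref{cor:b}, the squares of the first two terms of \eqref{eq:three} are $O(\Delta_n^*)$ and $O(1/m)$.

In the third term we may, by linearity, replace $\beta_j$ with a member $\beta$ of a fixed orthonormal basis of $\mP_W^\perp(\mS_B)$. Put $w_i=\langle\beta,b_i\rangle$. If $c''=0$, then $|w_i|\le\ell_i\sup_t|\beta(t)|$. In a random design, for any $c''$, we have $|w_i|\le\ell_iM\beta(t_i)$, and $M\beta(t_i)$ is square integrable and independent of $\epsilon_i$. In both cases Lemma \ref{lem:design} yields
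\[
W_m=\sum_iw_i^2(\epsilon_i^2+\sigma^2)=O(1/m)\quad\text{a.s.}
\]
For real $x$ we have $\exp(x-x^2/2)\le1+x+x^2/2$, since $\log(1+x+x^2/2)-x+x^2/2$ vanishes at zero and its derivative has the sign of $x$. Take $x=\pm\tau w_i\epsilon_i$ with $\tau=(m\log m)^{1/2}$. Given the times, the right side has mean at most $\exp(\tau^2w_i^2\sigma^2/2)$, so by independence
\[
E\exp\Big(\pm\tau\sum_iw_i\epsilon_i-\frac{\tau^2}{2}W_m\Big)\le1 .
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely both exponentials are at most $m^2$ for all large $m$. Therefore
\[
\Big|\sum_iw_i\epsilon_i\Big|\le\frac\tau2W_m+\frac{2\log m}{\tau}=O\{(\log m/m)^{1/2}\}\quad\text{a.s.}
\]
Each almost sure bound used involves only one of $n$ and $m$, so they hold jointly. This proves \eqref{eq:main}.

By the triangle inequality, $\kappa$ is the unique minimizer in \eqref{eq:kappa} whenever $2\|\hat{\bm\nu}-\bm\nu_\kappa\|<\min_{k\ne\kappa}\|\bm\nu_\kappa-\bm\nu_k\|$. For $C=4C_0$ this follows from \eqref{eq:main}. For any $C>0$, the distances $\|\bm\nu_\kappa-\bm\nu_k\|=\|r_\kappa-r_k\|$ are positive and do not depend on $n$ or $m$. The inequality then holds eventually if $\Delta_n^*\to0$. \qed

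\section{Some Details for Section 4}

\subsection{The Pooled Covariance Smoother}

\citet{CJ} quote \eqref{eq:LH} directly. Theorem 3.3 of \citet{LH} is, however, stated for one population and smooths uncentred products. For completeness we record why pooling and centring are harmless.

The proof of that theorem (\citealp[Section 5]{LH}) establishes the following uniform law. Within one class let $Z_{ij}=\xi_i(t_{ij})+\zeta_{ij}$, where the processes $\xi_i$ and the errors $\zeta_{ij}$ are i.i.d., are independent of each other and of the times, and have the moments in A.6. Assume A.1, A.2 and the bandwidth condition in A.6, and let $u,v$ be as in Section 3. For nonnegative integers $p,q$ with $p+q\le2$, the average
\[
\frac1{n_k}\sum_i\frac{1}{m_{k,i}(m_{k,i}-1)h_W^2}\sum_{j\ne j'}K(u)K(v)u^pv^qZ_{ij}Z_{ij'}
\]
differs from its expectation by $O(\delta_{n,2})$, uniformly in $(s,t)$, a.s.

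Condition on the labels. Write the normal equations for $\hat\Gamma_W(s,t)$, divided by $n$, as $S\bm b=R$. Let $R_0$ be $R$ with the true means in place of the $\hat\mu_k$'s. Taking $Z=1$ and $Z=X_k-\mu_k+\epsilon$ in each class gives $S=ES+O(\rho_n)$ and $R_0=ER_0+O(\rho_n)$. Next take $Z=1+|X_k-\mu_k|+|\epsilon|$. Once $\sup|\hat\mu_k-\mu_k|\le1$, estimating the mean changes each product by at most $Z_{ij}Z_{ij'}\sup|\hat\mu_k-\mu_k|$, so $R=R_0+O(\rho_n)$. By A.1 and A.2, $ES$ is uniformly positive definite. By A.5 and Taylor's theorem, the first coordinate of $(ES)^{-1}ER_0$ is $\Gamma_W(s,t)+O(h_W^2)$. This gives the second bound in \eqref{eq:LH}.

\subsection{The Supremum Norm}

Corollary 4.1 of \citet{CJ} asserts a rate for $\sup_t|\hat\beta_j(t)-\beta_j(t)|$. Our proof does not use it, and for $c''>0$ it needs further assumptions, as the following example shows.

Fix a smooth $f\ge0$ with compact support in $(0,1)$ and $\|f\|=1$. For an interval $J$, put $f_J(t)=|J|^{-1/2}f\{(t-\inf J)/|J|\}$. Choose pairwise disjoint intervals $I_j,I_j'\subset[0,1]$ of lengths $j^{-4}/4$ and $j^{-6}/4$, and let $\phi_j=(f_{I_j}+f_{I_j'})/\sqrt2$. Take two equally likely classes with $\mu_1=1=-\mu_2$, and independent symmetric principal component scores $\pm j^{-10}$.

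The $p$th derivative of $\phi_j$ is $O(j^{3+6p})$ and $\lambda_j=j^{-20}$, so the curves are bounded and A.5 and A.8 hold. Also $\langle\mu_1,\phi_j\rangle\asymp j^{-2}$, so A.7 holds. Yet the maximum of $|r_1|$ on $I_j'$ is of order $j$, so $\beta_1=\pm r_1/\|r_1\|$ is essentially unbounded. On the other hand, $\hat\beta_1$ is bounded for all large $n$ when $\Delta_n\to0$, being a linear combination of the $\hat\mu_k$'s and of the functions $\hat\phi_j=\hat\Gamma_W\hat\phi_j/\hat\lambda_j$, $j\le L$.

\end{document}
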